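\documentclass[10pt]{amsart}

\usepackage{amssymb, amsmath}
\usepackage{booktabs}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{On the Evaluation of Neumann Series by a Single Splitting Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper gives a short proof of the Dimitrov--Coelho bound for the truncated Neumann series.
The bound states that, when~$N$ is a power of the $n$th term of the sequence~$2, 5, 26, 677, \ldots$, the sum of~$N$ terms can be evaluated with~$\gamma_n\log_2(N)-2$ multiplications, where~$\gamma_n$ decreases to~$\gamma = 1.70158\ldots$.
The proof applies one splitting rule to the polynomial~$1+x$.
It needs no special factorization for small sizes and no closed formula for the sequence, and it holds in every ring with identity.
Combined with Brauer's method, the same rule shows that~$(\gamma+o(1))\log_2(N)$ multiplications suffice as~$N\to\infty$ through all integers.
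\end{abstract}

\maketitle

\section{Introduction}

The Neumann series expresses the inverse of a matrix close to the identity as a sum of matrix powers.
Its truncations serve as approximate inverses in wireless communications and image rendering~\cite{DC}.
Their cost is dominated by matrix multiplications, so one asks how few multiplications suffice to sum~$N$ terms.

Westreich~\cite{West} used factorizations of~$N$ to obtain at most~$3\log_2(N)$ multiplications.
Lei and Nakamura~\cite{LN} lowered the coefficient of~$\log_2(N)$ to~$2$ with the binary expansion of~$N$.
Dimitrov and Cooklev~\cite{DCook} combined bases two and three, and Matsumoto, Takagi and Takagi~\cite{MTT} showed that larger bases bring further savings.
Dimitrov and Coelho~\cite{DC} obtained the coefficient~$1.72\ldots$ for powers of five.
Their main result is that the bases~$2,5,26,677,\ldots$ give coefficients tending to~$1.70158\ldots$.
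Their argument combines a product formula for prime powers, an operation count for that formula, factorizations for small primes, a further construction for the bases~$26$ and~$677$, and a theorem of Aho and Sloane~\cite{AS} on quadratic recurrences.
For general~$N$ they use Markov chains and report an average coefficient of~$1.7932\ldots$.

Smaller coefficients are known if multiplication by constants is free.
Bader, Blanes and Casas~\cite{BBC} sum nine terms with three multiplications and irrational constants.
Sao~\cite{Sao} does so with rational constants such as~$767/800$ and obtains the coefficient~$1.577\ldots$ for powers of nine.
Sao also reports~$1.54$ for an approximate scheme.
These factorizations come from solving nonlinear systems.
They do not apply over an arbitrary ring, and they concern different sizes from those in~\cite{DC}.

In this paper we derive the result of Dimitrov and Coelho from one inequality: programs for the sizes~$a$ and~$b$ can be joined into a program for~$ab$, or for~$ab+1$, with two more multiplications.
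The ingredients are known.
The splitting for~$ab$ is used in~\cite{West}, and the case~$a=2$ is the binary method.
The passage from~$a$ to~$a^2+1$, and the recovery of~$x^a$ by a subtraction, are ideas of~\cite{DC}.
The simplification comes from treating independent sizes~$a$, $b$ and both remainders together.
The same step then produces base five, all the later bases and all their powers.
Monotonicity replaces the Aho--Sloane theorem.
For general~$N$, Brauer's method for addition chains~\cite{Brauer} replaces the Markov chains and gives a smaller asymptotic coefficient, valid in the worst case.

Section~\ref{sec:background} fixes the cost model.
Section~\ref{sec:split} proves the splitting rule, and Section~\ref{sec:main} deduces the main theorem.
Section~\ref{sec:arbitrary} treats arbitrary sizes, Section~\ref{sec:app} gives an explicit program for approximate inversion, and Section~\ref{sec:conclusion} concludes.

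\section{Mathematical Background}
\label{sec:background}

For an integer~$N\geq 0$, let
\begin{equation*}
f(N,x) = 1+x+\cdots+x^{N-1},
\end{equation*}
with~$f(0,x)=0$.
A \emph{program} starts from~$1$ and~$x$, and each of its steps adds, subtracts or multiplies two available quantities.
As in~\cite{DC}, only multiplications are counted.
We write~$M(N)$ for the least number of multiplications in a program that computes~$f(N,x)\in\mathbb{Z}[x]$.
In particular, $M(2)=0$.

A program remains correct when~$x$ is replaced by any element of a ring with identity.
We may therefore run it on a square matrix, or on a polynomial computed earlier.

\section{Geometric Series Splitting with a Remainder}
\label{sec:split}

Let~$a,b\geq 1$ and~$r\geq 0$ be integers.
Every integer from~$r$ to~$ab+r-1$ has exactly one expression~$r+i+aj$ with~$0\leq i<a$ and~$0\leq j<b$.
Hence
\begin{equation}
\label{eq:split}
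f(ab+r,x) = f(r,x)+x^r f(a,x)\, f(b,x^a).
\end{equation}
A remainder of one costs nothing extra, because the multiplication that shifts~$f(a,x)$ also yields~$x^a$.

\begin{theorem}[Splitting Rule]
\label{theo:split}
For integers~$a,b\geq 1$ and~$r\in\{0,1\}$,
\begin{equation*}
M(ab+r)\leq M(a)+M(b)+2.
\end{equation*}
\end{theorem}

\begin{proof}
With~$M(a)+1+M(b)$ multiplications, compute
\begin{equation*}
u = f(a,x),\qquad v = x\cdot u,\qquad w = f(b,\,1+v-u).
\end{equation*}
Since~$1+v-u=x^a$, identity~\eqref{eq:split} gives~$f(ab,x)=u\cdot w$ and~$f(ab+1,x)=1+v\cdot w$.
Either one takes a single further multiplication.
\end{proof}

\begin{corollary}[Complexity for Powers of a Base]
\label{cor:power}
For integers~$b\geq 2$ and~$k\geq 1$, we have~$M(b^k)\leq (M(b)+2)k-2$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{theo:split} with~$r=0$ to~$a=b,b^2,\ldots,b^{k-1}$ in turn.
\end{proof}

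\section{Successive Bases and Asymptotic Complexity}
\label{sec:main}

Let~$y_0=1$ and~$y_{n+1}=y_n^2+1$, so that~$y_1,\ldots,y_5$ are~$2, 5, 26, 677, 458330$.
For~$n\geq 1$, put
\begin{equation*}
\gamma_n = \frac{2^n}{\log_2(y_n)}.
\end{equation*}
We can now prove the main result of~\cite{DC}.

\begin{theorem}[Dimitrov--Coelho Bound]
\label{theo:main}
If~$N=y_n^k$ with integers~$n,k\geq 1$, then
\begin{equation}
\label{eq:main}
M(N)\leq 2^n\log_{y_n}(N)-2 = \gamma_n\log_2(N)-2.
\end{equation}
The coefficients~$\gamma_n$ decrease strictly to a limit~$\gamma=1.70158\ldots$.
\end{theorem}

\begin{proof}
We have~$M(y_1)+2=2$, and Theorem~\ref{theo:split} gives~$M(y_{n+1})+2\leq 2(M(y_n)+2)$.
Thus~$M(y_n)+2\leq 2^n$, and Corollary~\ref{cor:power} gives~\eqref{eq:main}.

For the limit, note that~$y_n^2<y_{n+1}$ and~$y_{n+1}+1<(y_n+1)^2$.
So~$\gamma_n$ decreases strictly, while the smaller quantity~$2^n/\log_2(y_n+1)$ increases strictly.
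Therefore~$\gamma_n$ has a limit~$\gamma$, and
\begin{equation}
\label{eq:bracket}
\frac{2^n}{\log_2(y_n+1)}<\gamma<\frac{2^n}{\log_2(y_n)}.
\end{equation}
Taking~$n=5$ gives~$1.701581<\gamma<1.701583$.
\end{proof}

This completes the proof of the main result.
The case~$n=2$ is the bound~$4\log_5(N)-2$ for powers of five.
For the sizes~$N=y_n$ themselves, the left side of~\eqref{eq:bracket} gives a bound with the limiting coefficient:
\begin{equation*}
M(N)<\gamma\log_2(N+1)-2.
\end{equation*}

In~\cite{DC} the limit is written as~$\log_\kappa(2)$, where~$\ln\kappa=\sum_{j\geq 0}2^{-j-1}\ln(1+y_j^{-2})$.
This is the same number.
Indeed, the $j$th term equals~$2^{-j-1}\ln y_{j+1}-2^{-j}\ln y_j$, so the sum telescopes to~$(\ln 2)/\gamma$.

The counts for the other small bases of~\cite{DC} also follow from Theorem~\ref{theo:split} and Corollary~\ref{cor:power}, as Table~\ref{tab:bases} shows.

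\begin{table}[h]
\centering
\caption{Bounds for a base~$b$ and for its powers~$N=b^k$, $k\geq 1$.}
\label{tab:bases}
\begin{tabular}{cccc}\toprule
Base~$b$ & Obtained from & Bound on~$M(b)$ & Bound on~$M(N)$\\\midrule
$2$ & $1+x$ & $0$ & $2\log_2(N)-2$\\
$3$ & $1+x+x\cdot x$ & $1$ & $1.8927\ldots\log_2(N)-2$\\
$5$ & $2\cdot 2+1$ & $2$ & $1.7227\ldots\log_2(N)-2$\\
$7$ & $2\cdot 3+1$ & $3$ & $1.7810\ldots\log_2(N)-2$\\
$11$ & $2\cdot 5+1$ & $4$ & $1.7343\ldots\log_2(N)-2$\\
$26$ & $5\cdot 5+1$ & $6$ & $1.7019\ldots\log_2(N)-2$\\
$677$ & $26\cdot 26+1$ & $14$ & $1.7015\ldots\log_2(N)-2$\\\bottomrule
\end{tabular}
\end{table}

\section{Series of Arbitrary Size}
\label{sec:arbitrary}

When~$N$ is not a power of the base, larger remainders appear in~\eqref{eq:split}.
Following Brauer~\cite{Brauer}, we tabulate what they require in advance.
Each digit of~$N$ then costs at most one more multiplication than in Corollary~\ref{cor:power}.

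\begin{theorem}[Complexity for Arbitrary Sizes]
\label{theo:all}
For integers~$b\geq 2$ and~$N\geq 1$,
\begin{equation}
\label{eq:all}
M(N)\leq b-2+(M(b)+3)\lfloor\log_b(N)\rfloor.
\end{equation}
Consequently, $M(N)\leq(\gamma+o(1))\log_2(N)$ as~$N\to\infty$.
\end{theorem}

\begin{proof}
Compute~$x^2,\ldots,x^{b-1}$ with~$b-2$ multiplications.
After this, $x^r$ and~$f(r,x)$ are available at no cost for~$0\leq r<b$.
Given~$u=f(a,x)$ and such a digit~$r$, identity~\eqref{eq:split} yields
\begin{equation*}
f(ab+r,x)=f(r,x)+x^r\cdot u\cdot f(b,\,1+x\cdot u-u)
\end{equation*}
with at most~$M(b)+3$ multiplications.
Start with~$a$ equal to the leading digit of~$N$ in base~$b$, and append the other~$\lfloor\log_b(N)\rfloor$ digits one at a time.
This proves~\eqref{eq:all}.

Now fix~$n\geq 1$ and take~$b=y_n$.
Since~$M(y_n)+3\leq 2^n+1$, we obtain
\begin{equation*}
\limsup_{N\to\infty}\frac{M(N)}{\log_2(N)}\leq(1+2^{-n})\gamma_n.
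\end{equation*}
The right side tends to~$\gamma$ as~$n\to\infty$.
\end{proof}

The coefficient~$\gamma$ is smaller than all the average coefficients for mixed bases in~\cite[Table~2]{DC}.
This comparison is asymptotic.
The table of powers is expensive for large~$b$, and mixed bases can be cheaper at practical sizes.

Suppose now that we work over~$\mathbb{Q}$ and that multiplication by rational constants is free.
The proofs of Theorem~\ref{theo:split}, Corollary~\ref{cor:power} and~\eqref{eq:all} apply unchanged.
In this model~$f(9,x)$ takes three multiplications~\cite[Theorem~3.1]{Sao}, so~$f(82,x)$ takes at most eight.
Powers of~$82$ then have the coefficient~$10/\log_2(82)=1.5729\ldots$, slightly below the~$1.5773\ldots$ of base nine.
Taking~$b=82^k$ in~\eqref{eq:all}, with~$k$ large and fixed, shows that~$1.573\log_2(N)$ multiplications suffice in this model for all sufficiently large~$N$.

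\section{Application to Approximate Matrix Inversion}
\label{sec:app}

Let~$\mathbf{A}$ be a complex square matrix and let~$\mathbf{B}=\mathbf{I}-\mathbf{A}$.
Then
\begin{equation*}
\mathbf{I}-\mathbf{A}\,f(N,\mathbf{B})=\mathbf{B}^N,
\end{equation*}
so~$f(N,\mathbf{B})$ tends to~$\mathbf{A}^{-1}$ when the spectral radius of~$\mathbf{B}$ is less than one.
With fourteen matrix multiplications, base two reaches the residual~$\mathbf{B}^{256}$, base five reaches~$\mathbf{B}^{625}$, and base~$677$ reaches~$\mathbf{B}^{677}$.

The programs can be read directly from the proof of Theorem~\ref{theo:split}.
For~$N=26$, the six multiplications are marked by dots:
\begin{align*}
p &= x\cdot(1+x), & u &= 1+p\cdot(1+p-x),\\
v &= x\cdot u, & z &= 1+v-u,\\
q &= z\cdot(1+z), & w &= 1+q\cdot(1+q-z),\\
f(26,x) &= 1+v\cdot w.
\end{align*}
Here~$u=f(5,x)$, $z=x^5$ and~$w=f(5,x^5)$.

This also corrects a formula in~\cite[Section~4]{DC}, where~$f(26,x)$ is written as~$(1+xf(5,x))\,f(5,x^5)$.
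That expression equals~$30$ at~$x=1$.
The term~$1$ belongs outside the product, both there and in the formula for~$677$.
The multiplication counts are unaffected.

\section{Conclusions}
\label{sec:conclusion}

We have shown that the Dimitrov--Coelho bound follows from~$M(2)=0$ and the inequality~$M(ab+r)\leq M(a)+M(b)+2$ for~$r\in\{0,1\}$.
With a table of small powers, the identity behind this inequality extends the asymptotic coefficient~$1.70158\ldots$ to all sizes.

These results are upper bounds.
A multiplication at most doubles the largest available degree, which gives only~$M(N)\geq\log_2(N-1)$ for~$N\geq 2$.
Future work could decide whether~$\gamma$ is optimal for programs with integer coefficients.
By Corollary~\ref{cor:power} and~\eqref{eq:all}, a single base~$b\geq 2$ with~$M(b)+2<\gamma\log_2(b)$ would lower the asymptotic coefficient for all sizes.

\end{document}
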